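# A Short Proof of Input-Constrained Safety for Fully Actuated Second-Order Systems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alyaseen, Atanasov, and Cortés built a control barrier function for second-order systems whose position must stay in a compact union of polytopes satisfying a nondegeneracy assumption. Their main theorem states that, for fully actuated Euler-Lagrange systems, the barrier can be tuned to respect any input limit exceeding an explicit bound on the effort needed to cancel the potential forces. We give a short, self-contained proof. It describes a state by its position and by the point at which linear braking would stop it. In these coordinates the safe set is a union of products of polytopes, from which its compactness, its projection, and the optimal constant in its velocity bound can be read off. Braking itself keeps the set invariant, so no theory of optimization-based controllers is needed.

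## I. Introduction

Control barrier functions (CBFs) certify that feedback can keep a system inside a prescribed set [2]. For a mechanical system, a constraint on position alone is not such a certificate, since a state may approach the boundary too fast to be stopped. One must add velocity constraints and then show that the available inputs can enforce all the constraints together. The work [1] does this for unions of polytopes. Here we show that its main result, [1, Thm. IV.2], follows from a linear change of coordinates.

*Literature review:* High-order CBFs [3] generate velocity constraints from position constraints. For Euler-Lagrange systems with limited inputs, [4] treats boxes. The earlier work [5] covers the free space of a manipulator with overlapping polyhedra that can be made invariant. The only proof of [1, Thm. IV.2] known to us is the original one. It shows that the safe set is compact by excluding rays. It then bounds the velocity by solving linear programs, passing to a vertex, and inverting a block matrix of active constraints. A further computation shows that no position is lost, and invariance comes from a theorem on quadratic program (QP) controllers [6, Thm. 4.12]. The recent counterpart for unions of balls [7] imposes the speed limit as a separate constraint and relies on the same QP theorem.

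The coordinate we use, position plus a multiple of velocity, is not new. It appears in legged locomotion as the extrapolated center of mass [8] and the capture point [9]. It is also a vertex of the simplices that enclose trajectories in [10, Prop. 6]. Likewise, [11, Ex. 1] obtains an invariant box for a second-order system after a linear transformation.

*Statement of Contributions:* We observe that this coordinate decouples the constraints of [1]. That observation replaces the ray argument, the vertex analysis, and the appeal to the QP theorem. The result is Theorem IV.1, which has the hypotheses of [1, Thm. IV.2] and covers a larger range of parameters. Its whole proof consists of Lemma III.1, Propositions III.2 and III.3, and one inequality, and it uses no result from the literature. The barrier is that of [1], and so is the idea of verifying it by braking and pushing toward an interior point. As a supplement, we show that for a small enough offset in the barrier, the nondegeneracy assumption can be reduced to the polytopes having nonempty interiors.

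*Notation:* Norms are Euclidean or induced by the Euclidean norm. We write $\partial\mathcal S$ and $\operatorname{int}(\mathcal S)$ for boundary and interior, and $\operatorname{Proj}_n$ for projection onto the first $n$ coordinates.

## II. Problem Statement

We work in the setting of [1]. The state $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$ obeys

$$\dot x_1=x_2,\qquad \dot x_2=f_2(x)+G_2(x)u,\qquad u\in\mathcal U\subseteq\mathbb R^m,\tag{1}$$

with $f_2$ and $G_2$ Lipschitz. For $i\in\mathcal I=\{1,\dots,r\}$, let $h_i(q)=a_i^\top q+b_i$ with $a_i\ne0$. Given finitely many nonempty sets $\mathcal I^\ell\subseteq\mathcal I$, $\ell\in\mathcal L$, put

$$P_\ell^{\,t}=\{q\in\mathbb R^n \mid h_i(q)\ge t\ \text{ for all } i\in\mathcal I^\ell\},\qquad P_\ell=P_\ell^{\,0}.$$

The allowed positions form the set $P=\bigcup_\ell P_\ell$, assumed nonempty, and the allowed states form $\mathcal C=P\times\mathbb R^n$. Let $\mathcal S_\cap$ consist of the nonempty $I\subseteq\mathcal I$ for which some $q\in P$ satisfies $h_i(q)\ge0$ for all $i\in I$.

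**Assumption 1.** (a) $P$ is compact. (b) For each $I\in\mathcal S_\cap$ there is $y_I\in P$ with $h_i(y_I)>0$ for all $i\in I$. •

Two constants describe the geometry:

$$\delta=\min_{I\in\mathcal S_\cap,\ i\in I}h_i(y_I)>0,\qquad D=\max\{\|p-q\| \mid p,q\in P_\ell,\ \ell\in\mathcal L\}.$$

For parameters $\gamma,\epsilon>0$, the barrier of [1] is built from

$$B_i(x)=h_i(x_1),\qquad B_{i+r}(x)=a_i^\top x_2+\gamma h_i(x_1)-\epsilon,\qquad i\in\mathcal I.\tag{2}$$

With $\bar{\mathcal I}^\ell=\mathcal I^\ell\cup(r+\mathcal I^\ell)$, set

$$B^\ell=\min_{j\in\bar{\mathcal I}^\ell}B_j,\qquad B=\max_{\ell\in\mathcal L}B^\ell,\qquad \mathcal C^s=\{x\mid B(x)\ge0\}.$$

An index $j$ is *active* at $x$ if $B_j(x)=B^\ell(x)=B(x)$ for some $\ell$ with $j\in\bar{\mathcal I}^\ell$.

**Condition 1** (Safety Condition of [1]). At every $x\in\partial\mathcal C^s$, some $u_x\in\mathcal U$ gives $\dot B_j(x)>0$ along (1) for all active $j$. •

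**Problem 1.** Choose $\gamma$ and $\epsilon$ so that

1. $\mathcal C^s\subseteq\mathcal C$ and $\operatorname{Proj}_n(\mathcal C^s)=P$,
2. Condition 1 holds,
3. a continuous feedback with values in $\mathcal U$ renders $\mathcal C^s$ forward invariant.

## III. Structure of the Control-Invariant Set

Define the *stopping point* $z$ and the *offset* $\eta$ by

$$z=x_1+x_2/\gamma,\qquad \eta=\epsilon/\gamma.$$

Since $h_i$ is affine, (2) becomes

$$B_i(x)=h_i(x_1),\qquad B_{i+r}(x)=\gamma\,\big(h_i(z)-\eta\big).\tag{3}$$

Thus the velocity constraints are the position constraints, tightened by $\eta$ and applied to $z$.

**Lemma III.1** (Product Structure). *For every $\ell$,*

$$B^\ell(x)\ge0\iff (x_1,z)\in P_\ell\times P_\ell^{\,\eta}.\tag{4}$$

*Under Assumption 1(a), $\mathcal C^s$ is a compact subset of $\mathcal C$ on which $\|x_2\|\le\gamma D$. If also Assumption 1(b) holds and $\eta<\delta$, then $\operatorname{Proj}_n(\mathcal C^s)=P$.* •

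*Proof.* The equivalence restates (3). It shows that $\mathcal C^s$ lies in $\mathcal C$ and is a linear image of the compact set $\bigcup_\ell P_\ell\times P_\ell^{\,\eta}$. On $\mathcal C^s$, the points $x_1$ and $z$ lie in a common $P_\ell$, so $\|x_2\|=\gamma\|z-x_1\|\le\gamma D$. Finally, any $x_1\in P_\ell$ can be paired with $z=y_{\mathcal I^\ell}$, which lies in $P_\ell^{\,\eta}$ when $\eta<\delta$. ∎

The dynamics simplify in the same coordinates. Where $G_2(x)$ has rank $n$, let $G_2^\dagger=G_2^\top(G_2G_2^\top)^{-1}$ and define the *braking input*

$$u_b(x)=-G_2^\dagger(x)\big(f_2(x)+\gamma x_2\big).$$

For $w\in\mathbb R^n$, the input $u=u_b(x)+\gamma G_2^\dagger(x)w$ gives $\dot x_2=\gamma(w-x_2)$, that is,

$$\dot x_1=\gamma(z-x_1),\qquad \dot z=w.\tag{5}$$

So the position chases the stopping point, and the stopping point is steered directly. Let

$$\mathcal O=\{x\mid \operatorname{rank}G_2(x)=n,\ u_b(x)\in\operatorname{int}(\mathcal U)\}.$$

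This set is open, and $u_b$ is locally Lipschitz on it.

**Proposition III.2** (Safety Condition from Braking). *Under Assumption 1, if $\eta<\delta$ and $\partial\mathcal C^s\subset\mathcal O$, then Condition 1 holds.* •

*Proof.* Let $x\in\partial\mathcal C^s$. Then $B(x)=0$, and $z\in P$ by (4). Hence $I=\{i\mid h_i(z)\ge0\}$ belongs to $\mathcal S_\cap$, and $y=y_I$ satisfies

$$h_i(y)>\eta\quad\text{whenever}\quad h_i(z)=\eta.\tag{6}$$

Apply (5) with $w=\beta(y-z)$. As $x\in\mathcal O$, the corresponding input lies in $\mathcal U$ for small $\beta>0$. Let $i\in\mathcal I$.

- If $i+r$ is active, then $h_i(z)=\eta$, so $\dot B_{i+r}=\gamma\beta\,(h_i(y)-\eta)>0$.
- If $i$ is active, then $h_i(x_1)=0$ and $i\in\mathcal I^\ell$ for some $\ell$ with $B^\ell(x)=0$. By (4), $h_i(z)\ge\eta$, so $\dot B_i=\gamma\,(h_i(z)-h_i(x_1))\ge\gamma\eta>0$. ∎

Taking $\mathcal U=\mathbb R^m$ recovers [1, Prop. III.6]. Taking for $\mathcal U$ a ball centered at the origin with radius larger than $\max_{\partial\mathcal C^s}\|u_b\|$ recovers [1, Cor. III.7]. For invariance, the push toward $y$ is not even needed.

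**Proposition III.3** (Braking Is Safe). *If $\mathcal C^s\subset\mathcal O$, then the feedback $u_b$ renders $\mathcal C^s$ forward invariant.* •

*Proof.* The solution of (5) with $w=0$ is

$$z(t)=z(0),\qquad x_1(t)=e^{-\gamma t}x_1(0)+(1-e^{-\gamma t})\,z(0).\tag{7}$$

Since $P_\ell$ is convex and contains $P_\ell^{\,\eta}$, this flow preserves each $P_\ell\times P_\ell^{\,\eta}$. By (4) it preserves $\mathcal C^s$, and so it remains in $\mathcal O$, where it is the closed-loop flow. ∎

**Remark III.4** (Following a Nominal Controller). Braking is needed only near the boundary, so it can be blended with another feedback in the manner of [12]. Let Assumption 1(a) hold, let $\mathcal U$ be convex, and assume only $\partial\mathcal C^s\subset\mathcal O$. By compactness, there is $\tau>0$ such that $\mathcal O$ contains all points within $2\tau$ of $\partial\mathcal C^s$. For a continuous $u_{\rm nom}:\mathbb R^{2n}\to\mathcal U$, use

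$$u=\theta u_{\rm nom}+(1-\theta)u_b,\qquad \theta(x)=\min\{1,\ \operatorname{dist}(x,\mathbb R^{2n}\setminus\mathcal C^s)/\tau\},$$

read as $u_{\rm nom}$ where $\theta=1$. On a neighborhood of $\mathcal C^s$, this feedback is continuous and takes values in $\mathcal U$. Outside $\mathcal C^s$ it equals $u_b$. A solution reaching a point outside $\mathcal C^s$ would therefore follow the flow (7) from its last preceding time in $\mathcal C^s$. That flow preserves $\mathcal C^s$, so no solution leaves. •

## IV. Input Magnitude for Euler-Lagrange Systems

It remains to check that braking respects the input limit. We use the hypotheses of [1].

**Assumption 2** (Input Set and Dynamics). The input set is $\mathcal U=\{u\mid\|u\|\le d\}$ with $d>0$. Moreover,

(a) $G_2$ depends only on $x_1$ and is right invertible for $x_1\in P$;

(b) $f_2(x)=f_2^1(x_1)+f_2^2(x)$, where $\|f_2^2(x)\|\le k_2\|x_2\|$. •

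Let

$$k_1=\max_{x_1\in P}\|f_2^1(x_1)\|,\qquad k_G=\max_{x_1\in P}\|G_2^\dagger(x_1)\|.$$

Our choice of right inverse costs no generality. Any other right inverse $R$ satisfies $\|G_2^\dagger\|=\|G_2^\dagger G_2R\|\le\|R\|$, because $G_2^\dagger G_2$ is an orthogonal projection.

**Theorem IV.1** (Safety with Bounded Inputs). *Let Assumptions 1 and 2 hold, and let $d>k_Gk_1$. Then there are $\gamma,\epsilon>0$ with*

$$\gamma(k_2+\gamma)k_GD<d-k_Gk_1,\qquad \epsilon<\gamma\delta,\tag{8}$$

*and every such pair solves Problem 1. Specifically, $\mathcal C^s\subseteq\mathcal C$ is compact and projects onto $P$, Condition 1 holds, and $u_b$ takes values in $\mathcal U$ on $\mathcal C^s$ and renders $\mathcal C^s$ forward invariant.* •

*Proof.* To satisfy (8), take $\gamma$ small and then $\epsilon$ small. Lemma III.1 gives the claims about the set. It also gives, for $x\in\mathcal C^s$,

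$$\|u_b(x)\|\le k_G\big(k_1+(k_2+\gamma)\|x_2\|\big)\le k_Gk_1+\gamma(k_2+\gamma)k_GD<d.$$

Thus $\mathcal C^s\subset\mathcal O$, and Propositions III.2 and III.3 apply. ∎

This proves [1, Thm. IV.2]. Compactness and Condition 1 are the hypotheses under which [1] invokes the QP controller of [6], so that controller remains available. We have neither used nor reproved the theorem of [6].

**Remark IV.2** (Optimal Velocity Constant). No constant $c<D$ gives $\|x_2\|\le\gamma c$ on $\mathcal C^s$ for all $\epsilon\in(0,\gamma\delta)$. Indeed, take $p,q\in P_\ell$ at distance $D$, and let $t\in(0,1)$ and $\eta=t\delta$. The state with $x_1=q$ and $z=(1-t)p+t\,y_{\mathcal I^\ell}$ lies in $\mathcal C^s$ by (4), and its speed tends to $\gamma D$ as $t\to0$. Hence the constant $c$ of [1, Lem. IV.1] is at least $D$. The range (8) therefore contains the range $\gamma(k_2+\gamma)k_Gc<\tfrac12(d-k_Gk_1)$, $\epsilon<\gamma\delta$, used in [1]. •

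Assumption 1(b) excludes, for instance, two polytopes lying on opposite sides of a shared facet. The next result covers such cases.

**Corollary IV.3** (Degenerate Arrangements). *Let Assumptions 1(a) and 2 hold, and let every nonempty $P_\ell$ have nonempty interior. If $\gamma>0$ satisfies the first inequality in (8), then the conclusions of Theorem IV.1 hold for all sufficiently small $\epsilon>0$.* •

*Proof.* Assumption 1(b) and the inequality $\eta<\delta$ were used twice. First, they gave a point of $P_\ell^{\,\eta}$ for each nonempty $P_\ell$. An interior point of $P_\ell$ serves this purpose when $\eta$ is small.

Second, they gave a point $y$ satisfying (6). For $I\subseteq\mathcal I$, let $T_I$ be the set of $t\in\mathbb R$ for which the equations $h_i(y)=t$, $i\in I$, have a solution. This set is affine, so it is empty, a single point, or $\mathbb R$. There are finitely many $I$, so for small $\eta>0$ no $T_I$ equals $\{\eta\}$. Given $z$, let $I=\{i\mid h_i(z)=\eta\}$. Then $\eta\in T_I$, which forces $T_I=\mathbb R$. A solution $y$ for $t=\eta+1$ satisfies (6). ∎

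## V. Safe Control of a Double Integrator

A scalar example shows how much of the bound (8) is necessary. Consider $\dot x_1=x_2$, $\dot x_2=u$ with $|u|\le d$, and let $P=[-1,1]$ be given by $h_1(q)=1-q$ and $h_2(q)=1+q$. Taking every $y_I=0$, we have $\delta=1$, $D=2$, $k_1=k_2=0$, and $k_G=1$. For $\eta<1$, the safe set is the rectangle $|x_1|\le1$, $|z|\le1-\eta$, and (8) reduces to $2\gamma^2<d$.

At the corner $x_1=-1$, $z=1-\eta$, the velocity is $x_2=\gamma(2-\eta)$ and the index $3$ is active. Since $\dot B_3=-u-\gamma x_2$, Condition 1 requires $d>\gamma^2(2-\eta)$. If $2\gamma^2>d$, this fails for all small $\epsilon$. For this system, (8) thus gives the exact threshold on $\gamma$, up to equality, for Condition 1 to hold throughout $0<\epsilon<\gamma\delta$.

## VI. Conclusions

In the coordinates given by position and stopping point, the safe set of [1] is a union of products of polytopes. The speed on it is at most $\gamma$ times the largest diameter of these polytopes. Under the hypotheses of [1, Thm. IV.2], braking is therefore admissible for small $\gamma$. It keeps the set invariant by convexity, and a small perturbation of it verifies the strict barrier condition. The argument relies on full actuation, and finding a substitute for the stopping point in underactuated systems is left for future work.
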